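\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\pS}{\mathsf{S}}
\newcommand{\pL}{\mathsf{L}}

\title{Given Degrees and Homophily, Disjoint Cliques Maximize\\ the Minimax Perplexity of Node Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regressions on benchmark metadata indicate that node classification is harder when degrees are unequal, edges are less homogeneous, and features are less informative. We ask what these properties guarantee on an \emph{arbitrary} graph with \emph{arbitrary} labels. We assume that the features are independent given the labels, with known and overlapping class distributions. Measuring performance by expected perplexity, we find the exact minimax risk for a given degree distribution and a given lower bound on edge homogeneity. The formula holds at every degree and for any number of classes. It covers both joint prediction at any label rate and leave-one-out prediction of single nodes. The hardest graphs are disjoint unions of cliques. The proof identifies the value of a prediction game with a Perron eigenvalue, which we bound with the clique inequality of Sah, Sawhney, Stoner and Zhao. As a consequence, making the degrees more unequal in the Lorenz order, at a fixed average, never lowers the minimax risk. For classification error we prove the clique principle up to one neighbor, in the case of two classes, regular graphs and leave-one-out prediction. The minimax error on $d$-regular graphs lies between its values on cliques of $d+1$ and of $d$ nodes, and two-hop classifiers give the upper bound.
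\end{abstract}

\section{Introduction}

The performance of Graph Neural Networks (GNNs) varies widely across datasets. Li, Mei and Ma~\cite{li2023} studied this variation by regressing benchmark results on fifteen dataset properties. Three properties mattered for all the models in their main study: the Gini coefficient of the degrees (Gini-Degree), with a negative sign, and edge homogeneity and within-class feature similarity, with positive signs. Average degree helped several models, through a mechanism that they left open.

A regression finds associations. To explain the role of Gini-Degree, the same authors showed that in a degree-corrected contextual block model, nodes of sufficiently high degree are linearly separable after one graph convolution. The step from this theorem to the Gini coefficient is qualitative. Moreover, a block model specifies much more than the metadata does. Graphs with the same degrees and the same edge homogeneity can be trees, lattices, expanders or collections of small clusters, and their labels need not follow any simple model.

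We therefore study the metadata itself. \emph{Given the degree distribution, the edge homogeneity and the feature distributions, what is the best performance that can be guaranteed, and which graphs are the hardest?} Since many benchmarks are sparse, we look for an answer that does not require large degrees.

For expected perplexity we obtain an exact answer. Attach a price $\beta$ to every edge that joins different classes. We show that each node of degree $d$ can then be charged an amount $\psi_d(\beta)$, whatever the rest of the graph looks like. This amount is computed from an eigenvalue on the clique $K_{d+1}$, and disjoint cliques show that it cannot be reduced. The sequence $\psi_d(\beta)$ is convex in $d$, and this convexity is the reason that unequal degrees weaken the guarantee.

Classification error has no such eigenvalue representation, and we treat it by a separate argument. A discrete maximum principle splits the optimal rule on a clique into two monotone parts. On a general regular graph, one part can be computed at the node and the other at its neighbors.

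We make three contributions.
\begin{enumerate}
\item We determine the minimax perplexity for every degree distribution, any number of classes, and any overlapping feature distributions (Theorem~\ref{thm:law}).
\item We deduce that this risk is monotone in degree inequality, edge homogeneity, feature overlap and the scale of the degrees, in the directions suggested by the regression. We also bound it in terms of Gini-Degree (Corollary~\ref{cor:factors}).
\item For two classes and leave-one-out prediction on regular graphs, we determine the minimax classification error up to a shift of one in the degree (Theorem~\ref{thm:accuracy}).
\end{enumerate}
All results concern the best worst-case guarantee. They do not describe a particular trained network on a particular dataset.

\section{Related Work}

\subsection{Model-Based Analysis of GNNs}

Most exact results on node classification assume a block model. Baranwal, Fountoulakis and Jagannath analyze separability after graph convolution~\cite{baranwal2021} and derive locally Bayes-optimal message passing on sparse graphs~\cite{baranwal2023}. The value of depth in that model is studied in~\cite{baranwal2026}. Yu and Polyanskiy~\cite{yu2022} prove that local algorithms are optimal for two symmetric communities with side information. Ma et al.~\cite{ma2022} show that graph convolution can succeed without homophily. Rubin, Loomba and Jones~\cite{rubin2025} bound the signal sensitivity of message passing by higher-order homophily and find the most favorable block structures. We look for the least favorable structure, over all graphs and against all predictors.

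\subsection{Worst-Case Prediction and Extremal Graphs}

The number of edges between classes is a classical measure of the complexity of a labeling~\cite{blum2001}. It gives mistake bounds on a fixed graph through spanning trees~\cite{cesa2013} and Ising models~\cite{herbster2015}. Related smoothness classes have known minimax rates on grids~\cite{sadhanala2016}. The worst-case leave-one-out viewpoint goes back to~\cite{haussler1994}. To our knowledge, none of this work gives the exact minimax value as a function of the degree distribution in the presence of features.

Our main external tool is the theorem of Sah, Sawhney, Stoner and Zhao~\cite{sah2020} that cliques maximize ferromagnetic partition functions for a given degree sequence. With no features and no training labels, our joint prediction problem amounts to counting labelings, and their theorem applies directly. With side information, the least favorable distribution of labels solves an eigenvalue problem. We reach their theorem through the standard transfer-matrix representation of such problems~\cite{suzuki1976}.

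\subsection{Degree Heterogeneity}

Gao et al.~\cite{gao2018} express the minimax rate of community detection in degree-corrected block models through the individual degree parameters. Leskel\"a and Ngo~\cite{leskela2017} compare degree distributions in the convex order. They show that greater variability can either shrink or enlarge the giant component, because hubs improve connectivity. Monotonicity in this order is thus not automatic for network quantities. For the minimax perplexity it holds with no condition on the signal strength.

\section{A Worst-Case Analysis of Metadata}

\subsection{Data Properties}

\paragraph{The Graph Data.}
A dataset consists of a finite simple graph $G=(V,E)$ with $n$ nodes and a labeling $y\in[k]^V$, where $k\ge2$. Neither is random. Node $v$ has neighborhood $\mathcal N(v)$ and degree $d_v$. Let $\cut(y)$ be the number of edges whose endpoints have different labels. The \emph{edge homogeneity} is $1-\cut(y)/|E|$.

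\begin{assumption}[Features]
\label{as:features}
The features $(X_v)_{v\in V}$ are independent, and $X_v$ has density $w_{y_v}$. The densities $w_1,\dots,w_k$, taken with respect to a common measure, are known. Their overlaps $\mathbf B_{ij}=\int\sqrt{w_iw_j}$ are positive.
\end{assumption}

Thus $\mathbf B_{ii}=1$ and $0<\mathbf B_{ij}\le1$. For Gaussian features with means $\boldsymbol\mu_i$ and covariance $\sigma^2\mathbf I$, as in~\cite{li2023}, we have $\mathbf B_{ij}=\exp(-\|\boldsymbol\mu_i-\boldsymbol\mu_j\|^2/8\sigma^2)$.

\begin{definition}[Metadata Class]
A \emph{degree distribution} $\pi$ is a distribution on $\{0,1,2,\dots\}$ with finite support, rational probabilities and mean $\bar d>0$. For $h\in[0,1)$, let $\mathcal D(\pi,h)$ be the set of all datasets, of any size, with empirical degree distribution $\pi$ and edge homogeneity at least $h$.
\end{definition}

We write $\delta_d$ for the degree distribution of a $d$-regular graph.

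\subsection{Model Performance}

The \emph{perplexity} of a probabilistic prediction is the reciprocal of the probability that it gives to the truth. A predictor may use the whole graph, and we consider two protocols.

\begin{definition}[Semi-Supervised Risk]
Each label is revealed independently with probability $\rho\in[0,1)$. Given the collection $O$ of all features and all revealed labels, the predictor outputs a distribution $p(\cdot\mid O)$ on $[k]^V$. Its risk is
\[
R^{\pS}(p;G,y)=\frac1n\log\E\,\frac1{p(y\mid O)} .
\]
\end{definition}

\begin{definition}[Leave-One-Out Risk]
For each node $v$, the predictor sees all features and the other labels $y_{-v}$, and outputs a distribution $p_v$ on $[k]$. Its risk is
\[
R^{\pL}(p;G,y)=\frac1n\sum_{v\in V}\E\Big[\frac1{p_v(y_v)}-1\Big].
\]
\end{definition}

For two classes, $R^{\pL}$ is the exponential loss used in boosting. Both risks bound more familiar ones. By Jensen's inequality, the joint cross-entropy per node is at most $R^{\pS}$. The most likely class under $p_v$ can be wrong only if $p_v(y_v)\le1/2$, so its classification error is at most $R^{\pL}$.

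We omit the superscript when a statement holds for both protocols. The \emph{minimax risk} is
\[
R_*(\pi,h)=\inf_p\ \sup_{(G,y)\in\mathcal D(\pi,h)}R(p;G,y).
\]

\subsection{Analysis Results}

For a graph $G$, define three symmetric matrices indexed by labelings.
\begin{itemize}
\item $\mathbf C$ is diagonal, with entries $\cut(y)$.
\item $\mathbf Z(y,y')=\prod_v z(y_v,y'_v)$, where $z=\rho\mathbf I+(1-\rho)\mathbf B$.
\item $\mathbf F(y,y')=\mathbf B_{y_vy'_v}$ if $y$ and $y'$ differ at exactly one node $v$, and $\mathbf F(y,y')=0$ otherwise.
\end{itemize}
For $\beta\ge0$, put $\mathbf T_G=e^{-\beta\mathbf C/2}\,\mathbf Z\,e^{-\beta\mathbf C/2}$ and $\mathbf M_G=\mathbf F-\beta\mathbf C$. Finally, let
\[
\Lambda^{\pS}_G(\beta)=\log\lambda_{\max}(\mathbf T_G),\qquad
\Lambda^{\pL}_G(\beta)=\lambda_{\max}(\mathbf M_G),\qquad
\psi_d(\beta)=\frac{\Lambda_{K_{d+1}}(\beta)}{d+1}.
\]

\begin{theorem}[Metadata Law]
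\label{thm:law}
Suppose that Assumption~\ref{as:features} holds. In both protocols, for every degree distribution $\pi$ and every $h\in[0,1)$,
\begin{equation}
\label{eq:law}
R_*(\pi,h)=\inf_{\beta\ge0}\Big\{\beta\,\frac{(1-h)\bar d}{2}+\sum_{d}\pi(d)\,\psi_d(\beta)\Big\}.
\end{equation}
The minimax risk is unchanged if $\mathcal D(\pi,h)$ is restricted to disjoint unions of cliques.
\end{theorem}

The proof is in Appendix~\ref{app:law}. The upper bound holds on every finite graph with no error term. The lower bound is approached as the number of cliques grows.

\begin{remark}
\label{rem:tridiagonal}
The top eigenvector on a clique is invariant under permutations of the nodes, so it depends only on the class counts. For example, when $k=2$, the number $(d+1)\psi^{\pL}_d(\beta)$ is the top eigenvalue of the symmetric tridiagonal matrix indexed by $J=0,\dots,d+1$ with entries
\[
(J,J):\ -\beta J(d+1-J),\qquad (J,J+1):\ \mathbf B_{12}\sqrt{(J+1)(d+1-J)} .
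\]
\end{remark}

\section{Theoretical Analysis of Graph Structure and Degrees}

\subsection{Sketch of Analysis}

We first fix the graph and replace the constraint on homogeneity by a penalty $\beta\cut(y)$. The Perron eigenvector of $\mathbf T_G$ or $\mathbf M_G$ defines a predictor whose penalized risk is the same for all labelings. Its square is a least favorable prior. This solves the penalized game on every graph.

To compare graphs, we write $\tr\mathbf T_G^m$ as a partition function in which each node carries a sequence of $m$ labels. The features and the label rate enter only the node weights, and the edge interaction remains ferromagnetic. The inequality of~\cite{sah2020} therefore applies for every $m$.

\subsection{The Value of a Graph}

\begin{theorem}[Comparison with Cliques]
\label{thm:graph}
Suppose that Assumption~\ref{as:features} holds, and let $\beta\ge0$. In both protocols:
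\begin{enumerate}
\item[(a)] For every graph $G$, \ $\displaystyle\min_p\max_y\,\{nR(p;G,y)-\beta\cut(y)\}=\Lambda_G(\beta)$.
\item[(b)] For every graph $G$, \ $\Lambda_G(\beta)\le\sum_{v}\psi_{d_v}(\beta)$, with equality for disjoint unions of cliques.
\item[(c)] The sequence $\psi_0,\psi_1(\beta),\psi_2(\beta),\dots$ is convex and nonincreasing.
\item[(d)] For all integers $r\ge1$ and $d\ge0$, \ $\psi_{rd}(\beta/r)\le\psi_d(\beta)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:graph}. The constant $\psi_0$ does not depend on $\beta$. It is the minimax risk when there are no edges.

For two classes there is a further comparison. An \emph{$r$-lift} of $G$ replaces each node by $r$ copies and each edge by a perfect matching between the copies of its endpoints. All $r$-lifts have the same size, the same degrees and the same message passing computation trees. They can differ in connectivity and in their short cycles.

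\begin{proposition}[Disjoint Copies Are the Hardest Lift]
\label{prop:lift}
Under Assumption~\ref{as:features} with $k=2$, every $r$-lift $G'$ of $G$ satisfies $\Lambda_{G'}(\beta)\le r\Lambda_G(\beta)$ for all $\beta\ge0$. Equality holds for $r$ disjoint copies of $G$.
\end{proposition}

\subsection{Implications for Gini-Degree}

Let $\pi$ and $\pi'$ have the same mean. We call $\pi'$ \emph{more unequal} than $\pi$ if its Lorenz curve is nowhere above that of $\pi$. Equivalently, every convex function has at least as large a mean under $\pi'$ as under $\pi$. The Gini-Degree of $\pi$ is $\gamma=\E|D-D'|/(2\bar d)$, where $D,D'\sim\pi$ are independent.

\begin{corollary}[Influential Factors]
\label{cor:factors}
Under Assumption~\ref{as:features}, in both protocols:
\begin{enumerate}
\item[(a)] \emph{Degree inequality.} If $\pi'$ is more unequal than $\pi$, then $R_*(\pi',h)\ge R_*(\pi,h)$.
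\item[(b)] \emph{Gini-Degree.} If $\bar d$ is an integer and $\gamma\le h$, then
\[
R_*(\delta_{\bar d},h)\ \le\ R_*(\pi,h)\ \le\ \gamma\,\psi_0+(1-\gamma)\,R_*\Big(\delta_{\bar d},\frac{h-\gamma}{1-\gamma}\Big).
\]
\item[(c)] \emph{Average degree.} Multiplying all degrees by a positive integer does not increase $R_*$.
\item[(d)] \emph{Homogeneity and features.} $R_*$ is nonincreasing in $h$. It depends on the features only through $\mathbf B$, and it is nondecreasing in the entries of $\mathbf B$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:law}. The upper bound in (b) is the risk of a dataset in which a fraction $\gamma$ of the nodes has no edges, and the remaining nodes form a $\bar d$-regular graph that contains all the edges between classes. Part (a) concerns the whole Lorenz curve. We do not claim that the Gini coefficient alone orders the risks.

Table~\ref{tab:gini} illustrates the size of the effect.

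\begin{table}[h]
\caption{Formula~\eqref{eq:law}, evaluated through Remark~\ref{rem:tridiagonal} and rounded, for two classes with $\bar d=2$ and $h=0.9$.}
\label{tab:gini}
\centering
\begin{tabular}{lcc}
\toprule
Degrees & Gini-Degree & $R_*^{\pL}/\mathbf B_{12}$\\
\midrule
all equal to 2 & 0 & 0.51\\
half 1, half 3 & 0.25 & 0.60\\
half 0, half 4 & 0.5 & 0.73\\
\bottomrule
\end{tabular}
\end{table}

\section{Classification Error on Regular Graphs}

We now turn to accuracy, the usual benchmark metric.

\paragraph{Setup.}
Take two classes, written $\pm1$, and the leave-one-out protocol. A classifier may be randomized, and its error is the expected fraction of misclassified nodes. Let $\Err_*(d,h)$ be the minimax error over $\mathcal D(\delta_d,h)$. The Bayes error of a single node whose label has prior mean $m$ is
\[
e(m)=\int\min\Big\{\frac{1+m}2\,w_{+},\ \frac{1-m}2\,w_{-}\Big\}.
\]

\begin{definition}[Clique Error]
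For an exchangeable distribution $\nu$ on $\{\pm1\}^N$, let $\mathcal E(\nu)=\E\,e\big(\E[y_1\mid y_2,\dots,y_N]\big)$. Define
\[
\mathcal K(N,h)=\max\{\mathcal E(\nu):\ \nu(y_1=y_2)\ge h\}.
\]
\end{definition}

This is the largest Bayes error on $K_N$ when the expected homogeneity is at least $h$. It is a concave maximization in $N+1$ variables.

\paragraph{Results.}
The next theorem is proved in Appendix~\ref{app:accuracy}.

\begin{theorem}[Cliques Are Hardest up to One Neighbor]
\label{thm:accuracy}
Suppose that Assumption~\ref{as:features} holds with two classes. For every $d\ge2$ and $h\in[0,1)$,
\[
\mathcal K(d+1,h)\ \le\ \Err_*(d,h)\ \le\ \mathcal K(d,h).
\]
Moreover, for every $\varepsilon>0$, error at most $\mathcal K(d,h)+\varepsilon$ on all of $\mathcal D(\delta_d,h)$ is achieved by a classifier that uses only the feature of the node and the other labels within distance two.
\end{theorem}

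The classifier has two message passing layers. It computes the score
\begin{equation}
\label{eq:score}
S_v=\frac1d\sum_{u\in\mathcal N(v)}\big(t\,y_u+\sigma_{j(u,v)}\big),
\qquad j(u,v)=\big|\{x\in\mathcal N(u)\setminus\{v\}:y_x=+1\}\big|,
\end{equation}
and uses this score to choose a test on $X_v$. The weight $t\ge0$ and the nondecreasing sequence $\sigma$ do not depend on the graph. Combining one-hop and two-hop neighborhoods is a known design for heterophilous graphs~\cite{zhu2020}. Here it serves to protect against all labelings with a given homogeneity.

\section{Conclusion}

The degree distribution, the edge homogeneity and the feature overlaps determine an exact worst-case guarantee for perplexity at every degree. Disjoint cliques are extremal, and the convexity of their values explains why unequal degrees weaken the guarantee.

Several questions remain open. Our result for classification error is limited to two classes, regular graphs and leave-one-out prediction, and it leaves a gap of one neighbor. For cross-entropy we obtain only upper bounds. The optimal predictors in Theorem~\ref{thm:law} use an eigenvector of an exponentially large matrix, and we have not shown that a local or efficient predictor attains~\eqref{eq:law}. Finally, a lower bound on homogeneity does not capture the information carried by heterophily.

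\newpage
\appendix

\section{Proof of Theorem~\ref{thm:graph} and Proposition~\ref{prop:lift}}
\label{app:graph}

\paragraph{Proof Sketch.}
Lemma~\ref{lem:cs} turns expected perplexity into a quadratic form, which gives part (a). Lemma~\ref{lem:trace} expresses the top eigenvalue through partition functions. The other statements then follow from inequalities for partition functions.

\paragraph{Sources of the Proof.}
Lemma~\ref{lem:cs} is the standard square-root tilting behind R\'enyi entropy of order $1/2$; compare~\cite{arikan1996}. We quote three inequalities, due to Sah et al.~\cite{sah2020}, Finner~\cite{finner1992} and Ruozzi~\cite{ruozzi2012}. Log-convexity of clique partition functions also appears in~\cite{sah2020}, and we include a short derivation. Our contribution here is the exact reduction of the prediction problems to these inequalities.

\begin{lemma}[Square-Root Tilting]
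\label{lem:cs}
Let $(\omega_a)$ be a finite family of probability densities, and let $\Gamma_{ab}=\int\sqrt{\omega_a\omega_b}$. Write $\E_a$ for expectation over $O\sim\omega_a$.
\begin{enumerate}
\item[(i)] For every vector $g\ge0$ and every predictor $p$, \ $\sum_a g_a^2\,\E_a[1/p(a\mid O)]\ge g^\top\Gamma g$.
\item[(ii)] If $g>0$ and $p(a\mid o)\propto g_a\sqrt{\omega_a(o)}$, then $\E_a[1/p(a\mid O)]=(\Gamma g)_a/g_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sum_ap(a\mid o)=1$, the Cauchy--Schwarz inequality gives
\[
\sum_a\frac{g_a^2\,\omega_a(o)}{p(a\mid o)}\ge\Big(\sum_ag_a\sqrt{\omega_a(o)}\Big)^2,
\]
where terms with zero numerator are omitted. Integrating proves (i). For (ii), integrate the identity $\omega_a/p(a\mid\cdot)=\sum_bg_b\sqrt{\omega_a\omega_b}/g_a$ over $\{\omega_a>0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}(a)]
\emph{Semi-supervised protocol.} At a node of class $i$, the observation is a feature $x$ and a symbol $\ell\in[k]\cup\{\bot\}$. Its density is
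\[
w_i(x)\big(\rho\,\mathbf 1\{\ell=i\}+(1-\rho)\,\mathbf 1\{\ell=\bot\}\big).
\]
The overlap matrix of these densities is $z$. By independence, the densities $\omega_y$ of the whole observation have overlap matrix $\mathbf Z$. Lemma~\ref{lem:cs}(i) gives, for every $p$ and $g\ge0$,
\begin{equation}
\label{eq:lowS}
\sum_yg(y)^2\,e^{nR^{\pS}(p;G,y)}\ge g^\top\mathbf Zg .
\end{equation}

The matrix $\mathbf T_G$ has positive entries. Its top eigenvalue $\lambda$ is therefore simple, with a positive unit eigenvector $f$. Put $g=e^{-\beta\mathbf C/2}f$. Then~\eqref{eq:lowS} reads
\[
\sum_yf(y)^2\exp\{nR^{\pS}(p;G,y)-\beta\cut(y)\}\ge\lambda,
\]
so the value of the game is at least $\log\lambda$. The eigenvalue equation says that $(\mathbf Zg)(y)=\lambda e^{\beta\cut(y)}g(y)$. By Lemma~\ref{lem:cs}(ii), the predictor $p(y\mid o)\propto g(y)\sqrt{\omega_y(o)}$ has $nR^{\pS}=\log\lambda+\beta\cut(y)$ for every $y$.

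\emph{Leave-one-out protocol.} Let $y^{v\to i}$ be $y$ with its label at $v$ set to $i$. Fix $v$, $y_{-v}$ and the features of the other nodes, whose distribution does not depend on $y_v$. Apply Lemma~\ref{lem:cs}(i) to the densities $w_i$ and the weights $g(y^{v\to i})$, and subtract $\sum_ig(y^{v\to i})^2$ from both sides. Averaging over the other features and summing over $y_{-v}$ and $v$ gives
\begin{equation}
\label{eq:lowL}
\sum_yg(y)^2\,nR^{\pL}(p;G,y)\ge g^\top\mathbf Fg .
\end{equation}

The matrix $\mathbf M_G$ is irreducible and its off-diagonal entries are nonnegative. Its top eigenvalue is again simple, with a positive unit eigenvector $f$. Taking $g=f$ in~\eqref{eq:lowL} shows that the value of the game is at least $f^\top\mathbf M_Gf=\Lambda_G^{\pL}$. By Lemma~\ref{lem:cs}(ii), the predictor $p_v(i)\propto f(y^{v\to i})\sqrt{w_i(X_v)}$ has
\[
nR^{\pL}=\frac{(\mathbf Ff)(y)}{f(y)}=\Lambda_G^{\pL}+\beta\cut(y)
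\]
for every $y$.
\end{proof}

For a finite set $\Omega$, node weights $\mu:\Omega\to[0,\infty)$ and a symmetric nonnegative matrix $H$ on $\Omega$, write
\[
\mathcal Z(G)=\sum_{s\in\Omega^V}\ \prod_{v\in V}\mu(s_v)\prod_{uv\in E}H(s_u,s_v).
\]

\begin{lemma}[Clique Inequality~\cite{sah2020}]
\label{lem:sssz}
If $H$ is positive semidefinite, then every finite simple graph satisfies
\[
\mathcal Z(G)\le\prod_{v\in V}\mathcal Z(K_{d_v+1})^{1/(d_v+1)}.
\]
\end{lemma}

We use the following model. For $m\ge3$, let $\Omega=[k]^m$, with coordinates indexed modulo $m$, and let
\[
\mu(s)=\prod_{\ell=1}^m z\big(s(\ell),s(\ell+1)\big),\qquad
H(s,s')=\prod_{\ell=1}^m e^{-\beta\,\mathbf 1\{s(\ell)\ne s'(\ell)\}} .
\]
Denote its partition function by $\mathcal Z_{m,\beta}$. The matrix $H$ is a tensor power of $e^{-\beta}\mathbf 1\mathbf 1^\top+(1-e^{-\beta})\mathbf I$, so it is positive semidefinite.

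\begin{lemma}[Eigenvalues as Partition Functions]
\label{lem:trace}
For every graph $G$ and every $\beta\ge0$,
\[
\Lambda_G^{\pS}(\beta)=\lim_{m\to\infty}\frac1m\log\mathcal Z_{m,\beta}(G),
\qquad
\Lambda_G^{\pL}(\beta)=\lim_{\varepsilon\downarrow0}\ \frac1\varepsilon\,\Lambda_G^{\pS}(\varepsilon\beta)\Big|_{\rho=1-\varepsilon}.
\]
\end{lemma}

\begin{proof}
Expanding the trace gives
\[
\tr\mathbf T_G^m=\sum_{y^1,\dots,y^m}\ \prod_{\ell=1}^m e^{-\beta\cut(y^\ell)}\,\mathbf Z(y^\ell,y^{\ell+1}).
\]
With $s_v=(y_v^1,\dots,y_v^m)$, this sum is $\mathcal Z_{m,\beta}(G)$. Since $\mathbf Z$ is a Gram matrix, $\mathbf T_G$ is positive semidefinite. Hence $\lambda_{\max}^m\le\tr\mathbf T_G^m\le k^n\lambda_{\max}^m$, which proves the first limit.

When $\rho=1-\varepsilon$, we have $z=\mathbf I+\varepsilon(\mathbf B-\mathbf I)$ and $\mathbf Z=\mathbf I+\varepsilon\mathbf F+O(\varepsilon^2)$. At penalty $\varepsilon\beta$, therefore, $\mathbf T_G=\mathbf I+\varepsilon(\mathbf F-\beta\mathbf C)+O(\varepsilon^2)$. The second limit follows from Weyl's inequality.
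\end{proof}

By the second limit, it is enough to prove the remaining statements in the semi-supervised protocol.

\begin{proof}[Proof of Theorem~\ref{thm:graph}(b)--(d)]
(b) Apply Lemma~\ref{lem:sssz} to $\mathcal Z_{m,\beta}$, take logarithms, divide by $m$, and let $m\to\infty$. Partition functions multiply over connected components, so $\Lambda$ is additive over them. This gives the case of equality.

(c) Write $q_N=\mathcal Z_{m,\beta}(K_N)$. Let $N\ge2$, and let $G$ be $K_{N+1}$ with one edge removed. For a configuration $x$ on $K_{N-1}$, let $W(x)$ be its weight, and let $A(x)=\sum_s\mu(s)\prod_iH(s,x_i)$. Then
\[
q_{N-1}=\sum_xW(x),\qquad q_N=\sum_xW(x)A(x),\qquad \mathcal Z_{m,\beta}(G)=\sum_xW(x)A(x)^2 .
\]
The graph $G$ has two nodes of degree $N-1$ and $N-1$ nodes of degree $N$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:sssz} give
\[
\frac{q_N^2}{q_{N-1}}\le\mathcal Z_{m,\beta}(G)\le q_N^{2/N}\,q_{N+1}^{(N-1)/(N+1)}.
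\]
Rearranging, $q_N^{2/N}\le q_{N-1}^{1/(N-1)}q_{N+1}^{1/(N+1)}$. With $N=d+1$ and $m\to\infty$, this becomes $2\psi_d\le\psi_{d-1}+\psi_{d+1}$ for $d\ge1$. Since all entries of $H$ are at most one, we also have $\psi_d\le\psi_0$. A convex sequence that is bounded above is nonincreasing.

(d) The case $d=0$ is trivial, so let $d\ge1$. Finner's inequality~\cite{finner1992} concerns nonnegative functions $\Phi_U$ on a product measure space, each depending only on the coordinates in $U$. It states that if the exponents $a_U\ge0$ satisfy $\sum_{U\ni v}a_U=1$ for every coordinate $v$, then
\[
\int\prod_U\Phi_U^{a_U}\le\prod_U\Big(\int\Phi_U\Big)^{a_U},
\]
where each integral on the right is over the coordinates in $U$.

Apply it to $\mu^{\otimes(rd+1)}$ and all sets $U$ of $d+1$ nodes, with $a_U=1/\binom{rd}{d}$ and $\Phi_U=\prod_{\{u,v\}\subseteq U}H(s_u,s_v)$. Each pair of nodes receives total exponent $\binom{rd-1}{d-1}/\binom{rd}{d}=1/r$, and $\sum_Ua_U=(rd+1)/(d+1)$. Thus
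\[
\mathcal Z_{m,\beta/r}(K_{rd+1})\le\mathcal Z_{m,\beta}(K_{d+1})^{(rd+1)/(d+1)} .
\]
Letting $m\to\infty$ proves (d).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Ruozzi~\cite{ruozzi2012} proved the following. If a model with binary variables has log-supermodular factors, then the partition function of any $r$-lift of the model is at most the $r$th power of its own partition function.

For $k=2$, $\mathcal Z_{m,\beta}(G)$ is a binary partition function on the Cartesian product of $G$ with a cycle of length $m$. Every factor has the form $c^{\mathbf 1\{a\ne b\}}$, with $c=e^{-\beta}$ or $c=(1-\rho)\mathbf B_{12}$. These factors are log-supermodular because $c\le1$. An $r$-lift of $G$ induces an $r$-lift of this model. Hence $\mathcal Z_{m,\beta}(G')\le\mathcal Z_{m,\beta}(G)^r$, and Lemma~\ref{lem:trace} gives the inequality. The case of equality follows from additivity.
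\end{proof}

\section{Proof of Theorem~\ref{thm:law} and Corollary~\ref{cor:factors}}
\label{app:law}

\paragraph{Proof Sketch.}
The upper bound follows directly from Theorem~\ref{thm:graph}. For the lower bound we take many disjoint cliques and draw their labels from the squared Perron vectors. The cut concentrates, so the penalty can be replaced by a constraint.

Throughout, put $\varphi=(1-h)\bar d/2>0$ and $\Psi(\beta)=\sum_d\pi(d)\psi_d(\beta)$. A dataset with degree distribution $\pi$ belongs to $\mathcal D(\pi,h)$ exactly when $\cut(y)\le\varphi n$.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Upper bound.} By Theorem~\ref{thm:graph}(a) and (b), for each $\beta\ge0$ there is a predictor with risk at most $\beta\varphi+\Psi(\beta)$ throughout $\mathcal D(\pi,h)$.

\emph{Lower bound.} Since $\pi$ is rational, some disjoint union of cliques $G_0$, with $n_0$ nodes, has degree distribution $\pi$. It satisfies $\Lambda_{G_0}=n_0\Psi$. Let $f_0$ be its positive unit Perron vector at penalty $\beta$, and put
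\[
c(\beta)=\frac1{n_0}\sum_yf_0(y)^2\cut(y).
\]
The top eigenvalue is simple, so $c$ is continuous. First-order perturbation of this eigenvalue gives $\Psi'=-c$ in both protocols. Testing the quadratic form on the indicator of a constant labeling shows that $\Psi\ge0$. Therefore $\int_0^\infty c<\infty$, and $c(\beta)<\varphi$ for some $\beta$.

We claim that
\begin{equation}
\label{eq:claim}
c(\beta)<\varphi\quad\Longrightarrow\quad R_*(\pi,h)\ge\Psi(\beta)+\beta c(\beta),
\end{equation}
even when only disjoint unions of cliques are allowed.

Fix such a $\beta$, write $c=c(\beta)$, and take $0<\varepsilon<\varphi-c$. Let $G$ consist of $N$ copies of $G_0$. It has $n=Nn_0$ nodes and Perron vector $f=f_0^{\otimes N}$. Define
\[
\mathcal T=\{y:|\cut(y)-cn|\le\varepsilon n\},\qquad g=f\,\mathbf 1_{\mathcal T}.
\]
Every $y\in\mathcal T$ gives a dataset in $\mathcal D(\pi,h)$. Under the distribution $f^2$, the cut is a sum of $N$ independent, identically distributed bounded variables. Hence $\sum_{y\in\mathcal T}f(y)^2\to1$ as $N\to\infty$.

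In the semi-supervised protocol, $Q(y,y')=e^{-n\Psi(\beta)}f(y)\mathbf T_G(y,y')f(y')$ is a probability distribution with both marginals equal to $f^2$. Thus $Q(\mathcal T\times\mathcal T)\to1$. By~\eqref{eq:lowS} and $\|g\|\le1$, every predictor satisfies
\begin{align*}
\max_{y\in\mathcal T}e^{nR^{\pS}(p;G,y)}\ge g^\top\mathbf Zg
&=e^{n\Psi(\beta)}\sum_{y,y'\in\mathcal T}Q(y,y')\,e^{\beta(\cut(y)+\cut(y'))/2}\\
&\ge(1-o(1))\,e^{n(\Psi(\beta)+\beta c-\beta\varepsilon)} .
\end{align*}
Letting $N\to\infty$ and then $\varepsilon\to0$ proves~\eqref{eq:claim} for this protocol.

In the leave-one-out protocol, the row sums of $\mathbf F$ are at most $n(k-1)$, and so is its operator norm. Also $\|f-g\|\to0$. Since the risk is nonnegative,~\eqref{eq:lowL} gives
\[
\max_{y\in\mathcal T}R^{\pL}(p;G,y)\ge\frac{g^\top\mathbf Fg}{n}\ge\frac{f^\top\mathbf Ff}{n}-2(k-1)\|f-g\|=\Psi(\beta)+\beta c-o(1).
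\]
This proves~\eqref{eq:claim} for the second protocol.

Finally, let $\beta_0=\inf\{\beta\ge0:c(\beta)<\varphi\}$. By~\eqref{eq:claim} and continuity, $R_*\ge\Psi(\beta_0)+\beta_0c(\beta_0)$. Either $\beta_0=0$ or $c(\beta_0)=\varphi$. In both cases $R_*\ge\Psi(\beta_0)+\beta_0\varphi$, which is at least the right side of~\eqref{eq:law}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:factors}]
(a) By Theorem~\ref{thm:graph}(c), the linear interpolation of $d\mapsto\psi_d(\beta)$ is convex. Passing from $\pi$ to $\pi'$ therefore does not decrease $\Psi(\beta)$, and it leaves $\varphi$ unchanged.

(b) The lower bound is a special case of (a). For the upper bound, convexity and monotonicity give
\[
\psi_d\le\psi_{\bar d}+(1-d/\bar d)_+\,(\psi_0-\psi_{\bar d}).
\]
By Jensen's inequality, $\E(1-D/\bar d)_+=\E|D-\bar d|/(2\bar d)\le\gamma$. Hence $\Psi\le\gamma\psi_0+(1-\gamma)\psi_{\bar d}$, and
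\[
R_*(\pi,h)\le\gamma\psi_0+(1-\gamma)\inf_{\beta\ge0}\Big\{\beta\,\frac{(1-h)\bar d}{2(1-\gamma)}+\psi_{\bar d}(\beta)\Big\}.
\]
By Theorem~\ref{thm:law}, the infimum equals $R_*\big(\delta_{\bar d},(h-\gamma)/(1-\gamma)\big)$.

(c) Multiplying the degrees by $r$ multiplies $\varphi$ by $r$. Use the penalty $\beta/r$ and Theorem~\ref{thm:graph}(d).

(d) Monotonicity in $h$ is immediate. The features enter~\eqref{eq:law} only through $\mathbf B$. By the Perron--Frobenius theorem, the top eigenvalues of $\mathbf T_G$ and $\mathbf M_G$ are nondecreasing in their entries.
\end{proof}

\section{Proof of Theorem~\ref{thm:accuracy}}
\label{app:accuracy}

\paragraph{Proof Sketch.}
We describe a classifier on $K_d$ by a sequence of scores. Lemma~\ref{lem:split} shows that nearly optimal scores remain monotone after a linear term is subtracted. We apply the linear term to the neighborhood of the node, and the remainder to the neighborhoods of its neighbors. Monotonicity allows us to exchange the two parts across each edge. After this exchange, the error is bounded by an average of clique errors, one for each neighborhood. This argument does not use Appendix~\ref{app:graph}.

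\paragraph{Scores.}
The function $e$ is continuous and concave on $[-1,1]$. Define
\[
\chi(s)=\max_{|m|\le1}\{e(m)+sm\}.
\]
Then $\chi$ is convex and $1$-Lipschitz, and $e(m)=\inf_s\{\chi(s)-sm\}$. The error pairs $(\epsilon_{+},\epsilon_{-})$ of randomized tests between $w_+$ and $w_-$ form a compact convex set. By the minimax theorem, the minimum of $\max_{y=\pm1}(\epsilon_y+sy)$ over this set equals $\chi(s)$. Consequently,
\begin{equation}
\label{eq:test}
\text{for each $s\in\mathbb R$, some test has error at most $\chi(s)-sy$ under both labels $y=\pm1$.}
\end{equation}

\paragraph{The Problem on $K_d$.}
Consider a node of $K_d$, and suppose that $j\in\{0,\dots,d-1\}$ of the other labels are positive. Their mean is $\zeta_j=(2j-d+1)/(d-1)$. Let the node use a score $s_j$. For $t\ge0$ and $J=0,\dots,d$, put
\[
L_J(s)=\frac Jd\big(\chi(s_{J-1})-s_{J-1}\big)+\frac{d-J}d\big(\chi(s_J)+s_J\big)+t\,\frac{(2J-d)^2-d}{d(d-1)},
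\]
where terms with a zero coefficient are omitted. For any $d$ labels $y_1,\dots,y_d$, of which $J$ are positive,
\begin{equation}
\label{eq:LJ}
L_J(s)=\frac1d\sum_{i=1}^d\big[\chi(s_{j_i})-(s_{j_i}-t\zeta_{j_i})\,y_i\big],
\end{equation}
where $j_i$ counts the positive labels other than $y_i$.

For an exchangeable $\nu$, minimizing over each $s_j$ separately gives $\inf_s\E_\nu L_J(s)=\mathcal E(\nu)+t\,\E_\nu[y_1y_2]$. The exchangeable distributions form a compact convex set, $\mathcal E$ is concave and continuous on it, and $L_J$ is convex in $s$. Two applications of the minimax theorem yield
\begin{equation}
\label{eq:dual}
\mathcal K(d,h)=\inf_{t\ge0}\ \inf_{s\in\mathbb R^d}\Big\{\max_JL_J(s)-t(2h-1)\Big\}.
\end{equation}

\begin{lemma}[Monotone Splitting]
\label{lem:split}
Fix $t\ge0$, and suppose that some $s\in\mathbb R^d$ satisfies $\max_JL_J(s)\le\theta$. Then there is such an $s$ for which $\sigma_j=s_j-t\zeta_j$ is nondecreasing in $j$.
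\end{lemma}

\begin{proof}
\emph{Step 1: equalizing.} The function $\chi(x)-x$ is nonincreasing. The function $\chi(x)+x$ is continuous, nondecreasing and unbounded above. Increase $s_0$ until $L_0=\theta$, then increase $s_1$ until $L_1=\theta$, and continue up to $s_{d-1}$. Increasing $s_j$ affects only $L_j$ and $L_{j+1}$, and it does not increase $L_{j+1}$. We end with
\[
L_0=\dots=L_{d-1}=\theta\ge L_d .
\]
In particular, $L_{J+1}-2L_J+L_{J-1}\le0$ for $1\le J\le d-1$.

\emph{Step 2: a linear system.} For $1\le j\le d-1$, let $\Delta_j=s_j-s_{j-1}$. Let $\kappa_j\in[-1,1]$ be the slope of the chord of $\chi$ between $s_{j-1}$ and $s_j$. If these points coincide, let $\kappa_j$ be the right derivative $\chi'_+(s_j)$. Put $a_j=1-\kappa_j$ and $b_j=1+\kappa_j$. From $s_{j-1}$ to $s_j$, the function $\chi(x)-x$ changes by $-a_j\Delta_j$, and $\chi(x)+x$ changes by $b_j\Delta_j$. Expanding the second difference gives
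\[
d\,(L_{J+1}-2L_J+L_{J-1})=\frac{8t}{d-1}-(\mathbf A\Delta)_J,
\]
where $\mathbf A$ is the $(d-1)\times(d-1)$ tridiagonal matrix defined by
\[
(\mathbf Ax)_J=\big[(J+1)a_J+(d-J+1)b_J\big]x_J-(J-1)a_{J-1}x_{J-1}-(d-J-1)b_{J+1}x_{J+1}.
\]
By Step 1, entrywise,
\begin{equation}
\label{eq:system}
\mathbf A\Delta\ge\frac{8t}{d-1}\,\mathbf 1 .
\end{equation}

\emph{Step 3: a maximum principle.} The off-diagonal entries in column $j$ of $\mathbf A$, when present, are $-ja_j$ and $-(d-j)b_j$. They are nonpositive, and the column sum is at least $a_j+b_j=2$. It follows that
\begin{equation}
\label{eq:maxprinciple}
\mathbf Ax\ge0\quad\Longrightarrow\quad x\ge0 .
\end{equation}
Indeed, if $I=\{j:x_j<0\}$ were nonempty, then $\sum_{J\in I}(\mathbf Ax)_J\le2\sum_{j\in I}x_j<0$.

\emph{Step 4: applying it twice.} By~\eqref{eq:system} and~\eqref{eq:maxprinciple}, $\Delta\ge0$. Convexity then gives $\chi'_+(s_{j-1})\le\kappa_j\le\chi'_+(s_j)$, so $\kappa_j$ is nondecreasing in $j$. Hence
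\[
(\mathbf A\mathbf 1)_J=4+(J-1)(a_J-a_{J-1})+(d-J-1)(b_J-b_{J+1})\le4 .
\]
Together with~\eqref{eq:system}, this shows that $\mathbf A\big(\Delta-\tfrac{2t}{d-1}\mathbf 1\big)\ge0$. A second use of~\eqref{eq:maxprinciple} gives $\Delta_j\ge2t/(d-1)=t(\zeta_j-\zeta_{j-1})$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
\emph{Upper bound.} Fix $\varepsilon>0$. By~\eqref{eq:dual} and Lemma~\ref{lem:split}, there are $t\ge0$ and $s$ such that $\sigma_j=s_j-t\zeta_j$ is nondecreasing and
\begin{equation}
\label{eq:certificate}
\max_JL_J(s)\le\mathcal K(d,h)+t(2h-1)+\varepsilon .
\end{equation}

Let $(G,y)\in\mathcal D(\delta_d,h)$. At node $v$, compute the score $S_v$ in~\eqref{eq:score}, which does not involve $y_v$. Apply the corresponding test from~\eqref{eq:test} to $X_v$. The error of this classifier is at most $\frac1n\sum_v[\chi(S_v)-S_vy_v]$.

The number $\zeta_{j(v,u)}$ is the mean label of $\mathcal N(v)\setminus\{u\}$. Its average over $u\in\mathcal N(v)$ is the mean label of $\mathcal N(v)$. Therefore
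\[
S_v=\frac1d\sum_{u\in\mathcal N(v)}\big(t\zeta_{j(v,u)}+\sigma_{j(u,v)}\big).
\]
The sequences $t\zeta$ and $\sigma$ are both nondecreasing. For any indices $i$ and $j$, the numbers $t\zeta_i+\sigma_j$ and $t\zeta_j+\sigma_i$ thus lie between $s_i$ and $s_j$, and their sum is $s_i+s_j$. By convexity,
\[
\chi(t\zeta_i+\sigma_j)+\chi(t\zeta_j+\sigma_i)\le\chi(s_i)+\chi(s_j).
\]
Apply Jensen's inequality at each node, and then apply this inequality to the two orientations of each edge. We obtain
\[
\sum_v\chi(S_v)\le\frac1d\sum_u\sum_{v\in\mathcal N(u)}\chi(s_{j(u,v)}).
\]
On the other hand, the bound on edge homogeneity and~\eqref{eq:score} give
\[
\sum_vS_vy_v\ge nt(2h-1)+\frac1d\sum_u\sum_{v\in\mathcal N(u)}\sigma_{j(u,v)}\,y_v .
\]
Let $J(u)$ be the number of positive labels in $\mathcal N(u)$. Subtract the last two displays, and apply~\eqref{eq:LJ} to the $d$ labels of each neighborhood. The error is at most
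\[
\frac1n\sum_uL_{J(u)}(s)-t(2h-1),
\]
which is at most $\mathcal K(d,h)+\varepsilon$ by~\eqref{eq:certificate}.

\emph{Lower bound.} Let $\nu$ attain $\mathcal K(d+1,h)$. Let $\nu'$ be its mixture with the all-positive labeling, with weights $1-\varepsilon$ and $\varepsilon$. Since $h<1$, we have $\nu'(y_1=y_2)>h$. By concavity, $\mathcal E(\nu')\ge(1-\varepsilon)\mathcal K(d+1,h)$.

Label $N$ disjoint copies of $K_{d+1}$ independently according to $\nu'$. Given $y_{-v}$, the features of the other nodes are independent of $(y_v,X_v)$. Every classifier therefore has average error at least $\mathcal E(\nu')$ under this prior. By the law of large numbers, the dataset lies in $\mathcal D(\delta_d,h)$ with probability $1-o(1)$ as $N\to\infty$. The error is at most one, so $\Err_*(d,h)\ge\mathcal E(\nu')$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\end{document}
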